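# The Wasserstein Ball Behind Hoeffding's Upper Confidence Bound: Coverage and Optimal Radius at High Confidence Levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cho and Yang certify a data-driven decision with Hoeffding's upper confidence bound, which they interpret as a worst-case mean over a 1-Wasserstein ball of cost distributions. The radius of this ball is designed to control one mean in one direction. We ask whether the ball contains the entire cost distribution with the same confidence $\gamma$. Our results concern $M$ i.i.d. samples of a cost lying in a known interval of length $D$. First, the answer is yes for every $M$ if $\gamma\ge0.9$, while it can be no if $0.75<\gamma<1-e^{-3/2}$. Second, for $\gamma\ge0.8$, the smallest deterministic radius that works for all distributions is at most $D(z/(2\sqrt M)+C/M)$, where $z$ is the two-sided normal quantile and $C$ is a universal constant. For each fixed such $\gamma$, the leading term is exact, and the best asymptotic value of $C$ is $1/2$.**

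## I. Introduction

Consider the stochastic program

$$\min_{x\in\mathcal X}\ \mathbb E_{\xi\sim\mathbb P}[f(x,\xi)],\tag{1}$$

where $\mathbb P$ is known only through $2M$ i.i.d. samples, and the cost $f(x,\xi)$ lies in a known interval $[l(x),u(x)]$ of length $D(x)$. Cho and Yang [1] choose a decision $x$ with one half of the data. They obtain an upper confidence bound (UCB) of level $\gamma$ by adding $D(x)r^{\mathrm H}$ to the average cost on the other half, where

$$r^{\mathrm H}:=\sqrt{\frac1{2M}\log\frac1{1-\gamma}}.$$

Their motivation is to avoid an ambiguity set that contains the true distribution with confidence, as used in [2]. They nevertheless show that their UCB, truncated at $u(x)$, is the largest mean in the 1-Wasserstein ball of radius $D(x)r^{\mathrm H}$ around the empirical cost distribution [1, Theorem 3]. They make no claim about the coverage of this ball. *Does it contain the true cost distribution with probability $\gamma$, and how far could it be shrunk?*

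Existing results do not answer this question. The concentration bounds in [3], [4] apply to general spaces and do not aim at sharp constants. On the unit interval, the smallest explicit distribution-free radii we know are

$$r^{\mathrm H}+\frac1{2\sqrt M}\qquad\text{and}\qquad\sqrt{\frac1{2M}\log\frac2{1-\gamma}}.\tag{2}$$

The first uses McDiarmid's inequality as in [5], and the second uses the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with Massart's constant [6]. Both exceed $r^{\mathrm H}$.

The closest work is [7], whose main theorem states that the quantiles of the distance are asymptotically maximized by a mixture of a fair coin and the uniform distribution. For fixed high confidence, the leading term of the optimal radius can be deduced from Donsker's theorem and an inequality of Székely and Bakirov [8]. Neither argument gives coverage at a given sample size or a term of order $1/M$. Efficient finite-sample intervals are available for the mean [9], but they do not cover the distribution.

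This paper makes the following contributions for i.i.d. bounded costs:

- We give a closed-form radius valid for all $M$ and $\gamma$. Using it, we prove that the ball of [1] has coverage at least $\gamma$ for all $M$ when $\gamma\ge0.9$.
- For $\gamma\ge0.8$, we prove that the normal approximation for a fair coin becomes valid for all distributions after a shift of $C/M$, uniformly in $M$ and $\gamma$. For fixed $\gamma$, we determine the best asymptotic shift.

Section II formulates the problem. Section III establishes coverage, and Section IV studies the optimal radius. Section V compares the radii numerically, and Section VI concludes.

## II. Problem Setting

We condition on the data used to choose $x$ and rescale the cost. As the case $D(x)=0$ is trivial, this leads to the following assumption, which holds throughout.

*Assumption 1:* The $M$ observed costs are i.i.d. with a distribution $\mathbb Q$ on $[0,1]$.

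Let $W$ be the 1-Wasserstein distance between $\mathbb Q$ and the empirical distribution. We call a number $r$ *valid* if $\Pr[W\le r]\ge\gamma$ for every $\mathbb Q$. The smallest valid number is denoted by $r_M^*(\gamma)$.

Let $Z$ be standard normal, with density $\phi$, distribution function $\Phi$, and tail $\Psi:=1-\Phi$. We define $z$ by $2\Psi(z)=1-\gamma$ and set $\sigma:=\sqrt M/2$. The ratio $m:=\phi/\Psi$ satisfies the standard bounds $y<m(y)<y+1/y$ for $y>0$. Moreover, $0<m'<1$ and $m''>0$ [10].

For independent uniform variables $U_i$ on $[0,1]$, let

$$N(p):=\sum_{i=1}^M\mathbf 1\{U_i\le p\},\qquad X(p):=N(p)-Mp.$$

Recall that $W$ is the $L^1$ distance between distribution functions. Generating the sample by the quantile transform therefore gives

$$T:=MW=\int|X(p)|\,\lambda(dp),$$

where $\lambda$ is the image of Lebesgue measure on $[0,1]$ under the distribution function of $\mathbb Q$. Bernoulli costs correspond to point masses $\lambda=\delta_p$.

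## III. Finite-Sample Coverage

We use comparison through convex test functions, as in [11], [12]. For $0\le a<t$, the Jensen and Markov inequalities yield

$$\Pr[T\ge t]\le\frac{H(a)}{t-a},\qquad H(a):=\sup_p\mathbb E(|X(p)|-a)_+.\tag{3}$$

For $1\le k\le M$, let $G_k(p):=\Pr[N(p)\ge k]$ and $J_k(p):=\mathbb E[X(p)\mathbf 1\{N(p)\ge k\}]$. Differentiating the binomial probabilities shows that $G_k'$ is proportional to $p^{k-1}(1-p)^{M-k}$ and that

$$J_k=p(1-p)G_k',\qquad J_k'=(k-(M+1)p)\,G_k'.\tag{4}$$

For $a\ge0$, the quantity $\mathbb E(X(p)-a)_+$ is either zero or equal to $J_k(p)-aG_k(p)$ for some $k\in(a,M]$. Also, $-X(p)$ has the distribution of $X(1-p)$.

### A. Gaussian Comparison

Define

$$\bar\sigma:=\frac12\sqrt{M+\frac12+\frac1{2M}}.$$

The next proof bounds the derivative of a transport map, in the spirit of [13], and uses the variance lower bound of [14].

*Lemma 1:* For all $a\ge0$, we have $H(a)\le\mathbb E(\bar\sigma|Z|-a)_+$.

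*Proof:* Fix $k$. Define $p(y)$ by $G_k(p(y))=\Phi(y)$, and let $w(y):=J_k(p(y))/\phi(y)$. It suffices to prove $w\le\bar\sigma$, because then

$$J_k-aG_k\le\bar\sigma\phi(y)-a\Phi(y)=\mathbb E[(\bar\sigma Z-a)\mathbf 1\{Z>-y\}]\le\mathbb E(\bar\sigma Z-a)_+,$$

and we can add the bounds for the two tails.

Since $J_k\le M\min\{G_k,1-G_k\}$, the number $\omega:=4\sup w^2$ is finite. By (4),

$$p'=p(1-p)/w,\qquad w'-yw=k-(M+1)p.$$

Differentiating once more, we obtain

$$(w^2)''-y(w^2)'-2w^2=2(w')^2-2(M+1)p(1-p).$$

Let $V$ solve $dV_s=-V_s\,ds+\sqrt2\,dB_s$ with $V_0=y$. Applying Itô's formula to the bounded process $e^{-2s}w(V_s)^2$ and dropping $2(w')^2$ gives

$$4w(y)^2\le(M+1)\int_0^\infty2e^{-2s}\nu_s\,ds,\qquad\nu_s:=4\,\mathbb E[p(V_s)(1-p(V_s))].\tag{5}$$

The variable $V_s$ is normal with variance $\tau=1-e^{-2s}$. The Cauchy–Schwarz inequality and Gaussian integration by parts imply

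$$1-\nu_s\ge4\operatorname{Var}p(V_s)\ge4\tau\,(\mathbb Ep'(V_s))^2\ge\tau\nu_s^2/\omega.$$

Using $\nu_s^2\ge2\nu_s-1$, we get

$$\nu_s\le\frac{1+\tau/\omega}{1+2\tau/\omega}\le1-\frac\tau\omega+\frac{2\tau^2}{\omega^2}.$$

We insert this in (5), where $2e^{-2s}ds=d\tau$, and take the supremum over $y$. The result is

$$\frac1{M+1}\le\frac1\omega-\frac1{2\omega^2}+\frac2{3\omega^3}.$$

The right side decreases in $\omega$. The inequality fails at $\omega_0:=4\bar\sigma^2$, since

$$(M+1)\Big(\omega_0^2-\frac{\omega_0}2+\frac23\Big)-\omega_0^3=\frac{M-1}{3M}-\omega_0\Big(\frac1{12}+\frac1{4M^2}\Big)$$

is negative by $(M-1)/(3M)\le M/12$. Hence $\omega<\omega_0$. ∎

The term $1/2$ under the square root in $\bar\sigma$ cannot be reduced. Indeed, for odd $M$, Stirling's formula gives $2\pi(\mathbb E|X(1/2)|)^2=M+1/2+O(1/M)$.

*Theorem 1:* For every $M\ge1$ and $\gamma\in(0,1)$, the radius $r^{\mathrm G}:=\bar\sigma\,m(z)/M$ is valid.

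*Proof:* Take $a=\bar\sigma z$ and $t=\bar\sigma m(z)$. Then $\mathbb E(\bar\sigma|Z|-a)_+=2\Psi(z)(t-a)$, so (3) and Lemma 1 give the result. ∎

### B. Coverage at the Hoeffding Radius

*Theorem 2:* If $\gamma\ge0.9$, then $r^{\mathrm H}$ is valid for every $M\ge1$. Equivalently,

$$\Pr[W>r]\le e^{-2Mr^2}\qquad\text{whenever }r>0\text{ and }2Mr^2\ge\log10.$$

If $M=3$ and $3/4<\gamma<1-e^{-3/2}$, then $r^{\mathrm H}$ is not valid.

*Proof:* For the last claim, note that $r^{\mathrm H}<1/2$, while three tosses of a fair coin give $W=1/2$ with probability $1/4$.

For the first claim, let $t:=Mr^{\mathrm H}$ and $\ell:=4t^2/M=-2\log(1-\gamma)\ge2\log10$.

*Case 1: $\ell\ge M+2$.* This includes $M\le2$. Let $h:=4t/M$ and $a:=t-1/h$. Then $a=\sigma(\sqrt\ell-1/\sqrt\ell)\ge M/2$. By symmetry, we may restrict the supremum in (3) to $p\le1/2$. In that case $X(p)\ge-a$, so

$$h(|X(p)|-a)_+=(1+h(X(p)-t))_+\le e^{h(X(p)-t)}.$$

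Hoeffding's lemma gives $hH(a)\le e^{Mh^2/8-ht}=1-\gamma$, and (3) applies.

*Case 2: $\ell<M+2$ and $M\ge7$.* By Theorem 1, it suffices to show $r^{\mathrm G}\le r^{\mathrm H}$. This is equivalent to

$$\Delta(\ell):=\ell-m(z)^2\ge\beta_M\ell,\qquad\beta_M:=\frac{M+1}{2M^2+M+1}\le\frac4{53}.$$

Since $d\ell/dz=2m(z)$, we have $\Delta'(\ell)=1-m'(z)$. Thus $\Delta$ is increasing and concave. At $\gamma=0.9$ and $\gamma=0.99$, we have $m(z)<2.063$ and $m(z)<2.892$, respectively. Hence

$$\Delta(2\log10)>0.349,\qquad\Delta(4\log10)>0.84.$$

It follows that $\Delta(\ell)\ge4\ell/53$ at both points, and by concavity also between them. For larger $\ell$, we have $\Delta(\ell)>0.84>\beta_M(M+2)>\beta_M\ell$.

*Case 3: $\ell<M+2$ and $3\le M\le6$.* By (4), $J_k-aG_k$ is maximized at $p_k:=(k-a)/(M+1)$, with value

$$g_k:=\sum_{j=k}^M(j-k+p_k)\binom Mjp_k^j(1-p_k)^{M-j}.$$

Let $p\le1/2$ and $a\ge M/2-1$. The lower tail contributes $(1-p)^M(Mp-a)_+$, which is at most $g_M$ and vanishes if $a\ge M/2$. Therefore,

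$$H(a)\le\max_{a<k\le M}g_k+g_M\mathbf 1\{a<M/2\}.\tag{6}$$

By (3), it remains to find $a$ with $H(a)\le(t-a)e^{-2t^2/M}$ for each $t$ between $\sqrt{(M/2)\log10}$ and $\sqrt{M(M+2)}/2$. The right side is log-concave in $t>a$, so only the endpoints of an interval need checking. The following table covers all remaining values.

| $M$ | $a$ | Interval of $t$ | (6) is at most | $(t-a)e^{-2t^2/M}$ is at least |
|---|---|---|---|---|
| 3 | 1.5 | [1.85, 1.94] | 0.0198 | 0.0357 |
| 4 | 2 | [2.14, 2.45] | 0.0103 | 0.0141 |
| 5 | 2 | [2.39, 2.70] | 0.0349 | 0.0378 |
| 5 | 2.5 | [2.70, 2.96] | 0.0053 | 0.0108 |
| 6 | 2 | [2.62, 2.95] | 0.0500 | 0.0522 |
| 6 | 2.6 | [2.95, 3.47] | 0.0150 | 0.0157 |

This completes the proof. ∎

*Corollary 1 (Simultaneous certificates):* Let $\gamma\ge0.9$, and let $\hat x$ be computed from the first half of the data. With probability at least $\gamma$, the ball of [1] at $\hat x$ contains the true distribution of $f(\hat x,\xi)$. On this event, every functional that is $L$-Lipschitz for the 1-Wasserstein distance is within $LD(\hat x)r^{\mathrm H}$ of its empirical value on the second half.

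*Proof:* Condition on the first half and apply Theorem 2. ∎

The margin used in [1] thus also gives a lower bound on the mean and two-sided bounds on the expected excess over every budget. With $L=1/\alpha$, it bounds the conditional value-at-risk at every tail mass $\alpha$. No correction for multiplicity is needed. The method of [1] may switch to a robust decision after seeing the second half. That decision has a deterministic certificate, and we make no claim about its ball.

## IV. Optimal Radius

The bound (3) loses a constant factor in probability. To remove the loss, we use three known results.

**(F1)** [8] Let $Z_i$ be independent standard normal variables, and let $c_i\ge0$ sum to one. Then $\Pr[\sum_ic_iZ_i^2\ge y^2]\le2\Psi(y)$ for $y\ge1.25$. Infinite sums are covered by taking limits.

**(F2)** [15, Ch. VII] Let $\sigma_p^2:=Mp(1-p)\ge25$. With an absolute implied constant, every integer $k$ satisfies

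$$\Pr[N(p)\ge k]=\Psi\Big(\frac{k-1/2-Mp}{\sigma_p}\Big)+O\Big(\frac{|1-2p|}{\sigma_p}+\frac1{\sigma_p^2}\Big).$$

**(F3)** [16] For integers $k\in(Mp,M)$, we have $\Pr[N(p)>k]\le\Psi\big(\sqrt{2M\,\mathrm{kl}(k/M,p)}\big)$, where $\mathrm{kl}$ is the binary relative entropy. By Pinsker's inequality, it follows that $\Pr[X(p)>y]\le\Psi((y-1)/\sigma)$ for $y\ge1$.

We also use Bernstein's bound: a centered binomial variable $Y$ of variance at most $v$ satisfies

$$\log\mathbb Ee^{\pm\theta Y}\le\frac{v\theta^2}{2(1-\theta/3)},\qquad0\le\theta<3.\tag{7}$$

*Lemma 2:* Let $Y$ be a measurable process such that each $Y(p)$ is, up to sign, centered binomial with variance $v(p)$. If $\int v\,d\lambda\le\bar v$ and $L>0$, then

$$\Pr\Big[\int|Y|\,d\lambda>\sqrt{2\bar vL}+L/3\Big]\le2e^{-L}.$$

*Proof:* Let $\beta(p):=\sqrt{v(p)/(2L)}+1/3$. By (7),

$$\mathbb E\exp\big((|Y(p)|-\sqrt{v(p)L/2})/\beta(p)\big)\le2.$$

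Apply Jensen's inequality with the probability measure proportional to $\beta\,d\lambda$, and then Markov's inequality. Outside an event of probability $2e^{-L}$, this bounds $\int|Y|\,d\lambda$ by $\int(\sqrt{vL/2}+L\beta)\,d\lambda\le\sqrt{2\bar vL}+L/3$. ∎

The next lemma is the main step. Its difficult case arises when $\mathbb Q$ approaches a fair coin as $M$ grows, because the Gaussian limit then leaves no slack.

*Lemma 3:* Consider a sequence of triples $(M,z,\lambda)$ with $M\to\infty$, $z\ge1.25$, and $z=o(\sqrt M)$. Let $b=2$, or let $b>1/2$ be any constant if $z$ is bounded. Then all but finitely many terms satisfy

$$\Pr[T>z\sigma+b]\le2\Psi(z).$$

*Proof:* Set $t:=z\sigma+b$. By passing to subsequences, we may assume that $z\to z_\infty\in[1.25,\infty]$ and that $\lambda\to\lambda_\infty$ weakly.

*Step 1: Limits other than the fair coin.* Suppose $\lambda_\infty\ne\delta_{1/2}$, so that $\alpha:=4\int p(1-p)\,d\lambda_\infty<1$.

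If $z_\infty=\infty$, apply Lemma 2 to $X$ with $L=-\log\Psi(z)\sim z^2/2$. The resulting threshold is $(\sqrt\alpha+o(1))z\sigma$, which is eventually below $t$.

If $z_\infty<\infty$, Donsker's theorem shows that $T/\sigma$ converges in distribution to $2\int|B|\,d\lambda_\infty$, where $B$ is a Brownian bridge. The square of this limit is at most $4\int B^2d\lambda_\infty$, a Gaussian quadratic form with mean $\alpha$. By (F1),

$$\limsup\Pr[T>t]\le2\Psi(z_\infty/\sqrt\alpha)<2\Psi(z_\infty),$$

where the middle term is zero if $\alpha=0$.

*Step 2: Separating a binomial variable.* From now on, $\lambda_\infty=\delta_{1/2}$. Let $p_0\to1/2$ be a median of $\lambda$. Write $\lambda=(\lambda_-+\lambda_+)/2$, with probability measures $\lambda_-$ on $[0,p_0]$ and $\lambda_+$ on $[p_0,1]$. Define

$$s(p):=\min\Big\{\frac p{p_0},\frac{1-p}{1-p_0}\Big\},\qquad\varepsilon:=\int(1-s)\,d\lambda\to0,\qquad\bar\varepsilon:=\varepsilon+\frac1M.$$

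Take independent variables $K\sim\mathrm{Bin}(M,p_0)$, $U_i^-$ uniform on $[0,p_0]$, and $U_i^+$ uniform on $(p_0,1]$. Let $X_k$ and $T_k$ be computed from the sample $U_1^-,\dots,U_k^-,U_{k+1}^+,\dots,U_M^+$. We may take $X=X_K$ and $T=T_K$. The sequence $(T_k)$ is independent of $K$, and $|T_{k+1}-T_k|\le1$.

Let $k:=\lceil Mp_0+0.9z\sigma\rceil$, $c:=k-Mp_0$, and $R:=T_k-c$. On $\{K\ge k\}$, we have $T\le T_k+K-k$. Thus

$$P_+:=\Pr[T>t,\ X(p_0)\ge0.9z\sigma]\le\Pr[X(p_0)+R>t],\tag{8}$$

where $R$ is independent of $X(p_0)$. By the reflection $p\mapsto1-p$, the bounds proved below for $P_+$ also hold for $P_-:=\Pr[T>t,\ X(p_0)\le-0.9z\sigma]$.

On the remaining part of $\{T>t\}$, we have $\int|X-X(p_0)|\,d\lambda>0.1z\sigma$. Apply Lemma 2 with $\bar v=M\varepsilon$ and $L=-\log(\Psi(z)\bar\varepsilon^2)$. Since $\varepsilon L=o(z^2)$ and $L=O(z^2+\log M)$, its threshold is $o(z\sigma)$. Hence, eventually,

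$$\Pr[T>t]\le P_++P_-+2\Psi(z)\bar\varepsilon^2.\tag{9}$$

We record two properties of $X_k$. Its restrictions to the two sides of $p_0$ are independent. Moreover, $Y(p):=X_k(p)-s(p)c$ is, up to sign, centered binomial with variance at most $\kappa s(1-s)$, where $\kappa:=\max\{k,M-k\}\sim2\sigma^2$.

*Step 3: The case $z_\infty<\infty$.* Define

$$A:=\int(X_k-c)\,d\lambda,\qquad S:=\int(X_k-c)^2d\lambda,\qquad\tilde R:=\|X_k\|_{L^2(\lambda)}-c.$$

Then $R\le\tilde R$, both $|A|$ and $|\tilde R|$ are at most $\sqrt S$, and

$$\tilde R=A+\frac{S-\tilde R^2}{2c}.\tag{10}$$

In particular, $|\tilde R^2-A^2|\le S^{3/2}/c$. A centered binomial variable of variance $v$ has fourth moment at most $3v^2+v\le(2v+1)^2$. Since $c^2=O(M)$, Minkowski's inequality gives $(\mathbb ES^2)^{1/2}=O(M\bar\varepsilon)$.

Let $d:=\int s(1-s)\,d\lambda\le\varepsilon$. The two properties of $X_k$ imply

$$\mathbb EA=-c\varepsilon,\qquad\mathbb ES\le c^2(\varepsilon-d)+\kappa d,\qquad\operatorname{Var}A=\frac14\sum_\pm\operatorname{Var}\int X_k\,d\lambda_\pm\le\frac{\kappa d}2.$$

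Set $\rho:=\tilde R/\sigma_{p_0}$ and $y:=0.9z_\infty=\lim c/\sigma_{p_0}$. These estimates and (10) give

$$\mathbb E|\rho|^3=o(\bar\varepsilon),\qquad\mathbb E\rho^2\le d+o(\bar\varepsilon),\qquad\mathbb E\rho\le-\frac y2(\varepsilon+d)+\frac{2d-\mathbb E\rho^2}{2y}+o(\bar\varepsilon).$$

Using $z_\infty>1/y$, $d\le\varepsilon$, and $z_\infty\ge1.25$, we obtain

$$\mathbb E\rho+\frac{z_\infty}2\mathbb E\rho^2\le-\frac y2\varepsilon+\frac d2\Big(z_\infty-y+\frac1y\Big)+o(\bar\varepsilon)\le-\frac\varepsilon{20}+o(\bar\varepsilon).\tag{11}$$

Let $z_0:=(t-1/2)/\sigma_{p_0}$. Then $z_0\to z_\infty$ and $z_0\ge z+(b-1/2)/\sigma$. We apply (F2) in (8), conditionally on $X_k$, and then Taylor's formula:

$$\begin{aligned}P_+&\le\mathbb E\Psi(z_0-\rho)+o(1/\sigma)\\&=\Psi(z_0)+\phi(z_0)\Big(\mathbb E\rho+\frac{z_0}2\mathbb E\rho^2\Big)+o(\varepsilon+1/\sigma)\\&\le\Psi(z)-\phi(z_\infty)\Big(\frac{b-1/2}\sigma+\frac\varepsilon{20}\Big)+o(\varepsilon+1/\sigma).\end{aligned}$$

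The last line uses (11). As $\bar\varepsilon^2=o(\varepsilon+1/\sigma)$, the claim follows from (9).

*Step 4: The case $z_\infty=\infty$.* Here $b=2$. Let $h:=m(z)/\sigma\to0$. Log-concavity of $\Psi$ gives $\Psi(u)\le\Psi(z)e^{m(z)(z-u)}$. For large $z$, the right side exceeds one whenever $u<0$. Hence (F3) and (8) imply

$$P_+\le\Psi(z)\,e^{-h}\,\mathbb Ee^{hR}.$$

Put $\theta:=h/2$. Independence of the two sides, Jensen's inequality, and the arithmetic–geometric mean inequality yield

$$\mathbb Ee^{hR}\le\prod_\pm\int\mathbb Ee^{\theta(|X_k|-c)}d\lambda_\pm\le\Big(\int\mathbb Ee^{\theta(|X_k|-c)}d\lambda\Big)^2.$$

We have $\theta c\ge0.45z^2$ and $\theta^2\kappa/2\sim z^2/4$. By (7), eventually $\mathbb Ee^{\pm\theta Y}\le e^{z^2(1-s)/3}$ for all $p$. Therefore,

$$\mathbb Ee^{\theta(X_k-c)}\le e^{-z^2(1-s)/9}\le1-(1-s)/2.$$

On $\{X_k<0\}$, we have $e^{\theta(|X_k|-c)}\le e^{-\theta c}e^{-\theta Y}$. If $s\le1/2$, the expectation of this bound is at most $e^{-z^2/9}$. If $s>1/2$, then $-\theta Y>\theta c/2\to\infty$ on this event, so $e^{-\theta Y}\le4(\cosh\theta Y-1)$ there. Moreover,

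$$\mathbb E(\cosh\theta Y-1)\le e^{z^2(1-s)/3}-1\le(1-s)e^{z^2/3}.$$

In both cases, the event $\{X_k<0\}$ contributes at most $4(1-s)e^{-z^2/9}$.

It follows that eventually $\mathbb Ee^{\theta(|X_k|-c)}\le1-(1-s)/4$ for all $p$, and so $\mathbb Ee^{hR}\le1-\varepsilon/4$. By (9),

$$\Pr[T>t]\le2\Psi(z)\big[e^{-h}(1-\varepsilon/4)+\bar\varepsilon^2\big].$$

The bracket is eventually at most one, because $\bar\varepsilon^2=o(\varepsilon+h)$. ∎

*Theorem 3 (Optimal radius):* Write

$$r_M^*(\gamma)=\frac z{2\sqrt M}+\frac{b_M(\gamma)}M.$$

There is a universal constant $C$ such that $b_M(\gamma)\le C$ for all $M\ge1$ and $\gamma\in[0.8,1)$. For each fixed $\gamma\in[0.8,1)$,

$$\liminf_{M\to\infty}b_M(\gamma)\ge0,\qquad\limsup_{M\to\infty}b_M(\gamma)=\frac12.$$

*Proof:* The condition $\gamma\ge0.8$ implies $z>1.25$. Suppose that $b_M(\gamma)\to\infty$ along a sequence of pairs $(M,\gamma)$. Since $r_M^*\le1$, we have $M\to\infty$ and eventually $z\le2\sqrt M$. Theorem 1 then gives

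$$b_M(\gamma)\le(\bar\sigma-\sigma)z+\bar\sigma/z\le1/2+\bar\sigma/z,$$

so $z=o(\sqrt M)$. For each pair with $b_M(\gamma)>2$, some $\lambda$ satisfies $\Pr[T>z\sigma+2]>2\Psi(z)$. This contradicts Lemma 3. For fixed $\gamma$, the same lemma gives $\limsup b_M(\gamma)\le1/2$.

For the lower bounds, fix $\eta\in(0,1)$ and let $j:=\lfloor z\sqrt M-\eta\rfloor$. Choose $p\in\{1/2,\ 1/2+1/(2M)\}$ so that $Mp\pm(j+1)/2$ are integers. By (F2), for large $M$,

$$\Pr\big[|X(p)|\ge(j+1)/2\big]=2\Psi(j/\sqrt M)+O(1/M)>2\Psi(z).$$

Thus a Bernoulli cost forces

$$b_M(\gamma)\ge\frac{j+1-z\sqrt M}2\ge-\frac\eta2.$$

The sequence $z\sqrt M$ diverges with increments tending to zero. Hence the fractional part of $z\sqrt M-\eta$ is below $\eta$ infinitely often, and for those $M$ we have $b_M(\gamma)\ge1/2-\eta$. Letting $\eta\downarrow0$ completes the proof. ∎

In particular, for every $M$, every $\mathbb Q$, and every $z\ge\Phi^{-1}(0.9)$,

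$$\Pr\Big[W>\frac z{2\sqrt M}+\frac CM\Big]\le\Pr[|Z|>z].$$

At a fixed level $\gamma\ge0.8$, covering the whole distribution therefore needs the same worst-case radius as covering the bias of a coin, up to $(1/2+o(1))/M$.

## V. Numerical Examples

The table evaluates the radii at $\gamma=0.95$ for the three validation sample sizes used in [1].

| Radius | $M=5$ | $M=50$ | $M=500$ |
|---|---|---|---|
| McDiarmid, in (2) | 0.771 | 0.244 | 0.0771 |
| DKW, in (2) | 0.607 | 0.192 | 0.0607 |
| $r^{\mathrm H}$ (Theorem 2) | 0.547 | 0.173 | 0.0547 |
| $r^{\mathrm G}$ (Theorem 1) | 0.553 | 0.166 | 0.0523 |
| $z/(2\sqrt M)+1/(2M)$ | 0.538 | 0.149 | 0.0448 |

The first four formulas are valid at every sample size. They are deterministic, so their minimum is valid as well. The last row is the asymptotic benchmark from Theorem 3, and we do not claim that it is valid at these sample sizes. To reach a given small radius at this level, the DKW formula requires about $1.92$ times as many samples as are necessary.

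## VI. Conclusions

For i.i.d. bounded costs and confidence at least $0.9$, the Wasserstein ball associated with the UCB of [1] is a confidence set for the cost distribution of the first-step decision. For confidence at least $0.8$, we bounded the smallest distribution-free radius uniformly in the sample size and the level. At each fixed such level, we located it within an interval of length $(1/2+o(1))/M$.

Two constants remain undetermined. The smallest level above which $r^{\mathrm H}$ is valid for all $M$ lies between $1-e^{-3/2}\approx0.777$ and $0.9$. In addition, our compactness argument gives no numerical value for the constant $C$ in Theorem 3.

## References

[1] Y. Cho and I. Yang, "Data-driven stochastic optimization using upper confidence bounds: Performance guarantees and distributional robustness," in *Proc. 62nd IEEE Conf. Decision and Control*, 2023.

[2] P. Mohajerin Esfahani and D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations," *Math. Program.*, vol. 171, pp. 115–166, 2018.

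[3] N. Fournier and A. Guillin, "On the rate of convergence in Wasserstein distance of the empirical measure," *Probab. Theory Relat. Fields*, vol. 162, pp. 707–738, 2015.

[4] J. Dedecker, A. Fischer, and B. Michel, "Concentration of the empirical measure in Wasserstein distance: Bounds involving the covering dimension," arXiv:2601.11133, 2026.

[5] J. Weed and F. Bach, "Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance," *Bernoulli*, vol. 25, pp. 2620–2648, 2019.

[6] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, pp. 1269–1283, 1990.

[7] S. N. Cohen, M. N. A. Tegnér, and J. Wiesel, "Bounding quantiles of Wasserstein distance between true and empirical measure," arXiv:1907.02006, 2019.

[8] G. J. Székely and N. K. Bakirov, "Extremal probabilities for Gaussian quadratic forms," *Probab. Theory Relat. Fields*, vol. 126, pp. 184–202, 2003.

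[9] J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith, "A triply efficient finite-sample confidence interval for bounded means," arXiv:2607.18661, 2026.

[10] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Ann. Math. Statist.*, vol. 24, pp. 130–132, 1953.

[11] I. Pinelis, "Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition," *Ann. Statist.*, vol. 22, pp. 357–368, 1994.

[12] V. Bentkus, "On Hoeffding's inequalities," *Ann. Probab.*, vol. 32, pp. 1650–1673, 2004.

[13] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Commun. Math. Phys.*, vol. 214, pp. 547–563, 2000.

[14] T. Cacoullos, "On upper and lower bounds for the variance of a function of a random variable," *Ann. Probab.*, vol. 10, pp. 799–809, 1982.

[15] J. V. Uspensky, *Introduction to Mathematical Probability*. McGraw-Hill, 1937.

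[16] A. M. Zubkov and A. A. Serov, "A complete proof of universal inequalities for the distribution function of the binomial law," *Theory Probab. Appl.*, vol. 57, pp. 539–544, 2013.
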